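# Attribute noise robust classification for almost every distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification when each of $n$ binary attributes is flipped independently at its own unknown rate and the attribute distribution is unknown too. In the worst case, no amount of such data determines the clean classifier. We show that the worst case is exceptional. For logistic labels, the noisy distribution determines the clean weights for almost every attribute distribution if and only if $n\ge3$. Almost every distribution also identifies every Boolean function, as well as general parametric models over discrete attributes with unknown confusion matrices. We then give a finite sample algorithm. After an inverse polynomial random perturbation of an arbitrary attribute distribution, it recovers logistic weights of $\ell_1$ norm $O(\log n)$ from polynomially many noisy examples. It runs in quasi-polynomial time, and in polynomial time under a Euclidean norm constraint. It needs no clean data, instruments or repeated measurements, and it certifies its own answer.

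## 1 Introduction

Training data are seldom recorded without error, and the error rates are seldom known. When the errors are in the labels, a suitable loss can make knowledge of the rates unnecessary (Manwani and Sastry, 2013). Petety, Tripathi and Hemachandra (2019) asked for the same guarantee when binary attributes are noisy. They obtained it for the squared loss when all attributes flip together. For independent flips at unequal rates, they asked for a robust loss and for the role of the dimension. They also asked for an extension to general discrete attributes.

Earlier results are discouraging. Conjunctions and $k$-DNF can be learned when the rates are known (Shackelford and Volper, 1988; Decatur and Gennaro, 1995). With unknown unequal rates, even a concept equal to a single attribute cannot be learned (Goldman and Sloan, 1995). Later work therefore fixed the attribute distribution to be uniform (Bshouty et al., 2003; Jackson, 2006) or returned a list of classifiers (Cheraghchi et al., 2021). In statistics, a misclassified regressor is handled with an instrument (Mahajan, 2006; Hu, 2008) or with restrictions on the response distribution (Chen et al., 2008; Hahn and Xia, 2016). In our setting the response is one bit, and every attribute may be both relevant and misclassified.

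Our contribution is to show that the obstruction of Goldman and Sloan disappears for almost every attribute distribution (Theorems 1–3), and that for logistic classifiers it can be removed efficiently (Theorem 4). The information comes from the dependence among the attributes, which we neither know nor model. This parallels the use of non-normality in continuous errors-in-variables regression (Geary, 1942; Reiersøl, 1950). We use generic identifiability in the spirit of Allman et al. (2009), and smoothed instances in the spirit of Kalai et al. (2009).

## 2 Problem description

Let $D$ be the distribution of $(X,Y)\in\{-1,1\}^n\times\{-1,1\}$. Write $P$ for the marginal of $X$ and $\eta(x)=\Pr(Y=1\mid X=x)$. The $0$-$1$ risk of a classifier $f$ is $R_D(f)$. Labels are **logistic** if
$$\frac{\eta(x)}{1-\eta(x)}=e^{\beta\cdot x+c}.$$
The Bayes classifier is then the linear classifier $\operatorname{sign}(\beta\cdot x+c)$. For a vector $x$ and a set $S\subseteq[n]$, we write $x^S=\prod_{i\in S}x_i$.

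In the **Asy-In** noise model of Petety et al. (2019), attribute $i$ is flipped with probability $p_i\in[0,1/2)$, independently of everything else. Put $\rho_i=1-2p_i$. The learner sees only $(\tilde X,Y)\sim\tilde D$ and is evaluated on $D$. For example, a health survey may record self-reported risk factors, each misreported at its own rate, together with a verified diagnosis. The aim is to learn how the diagnosis depends on the true risk factors.

A **model** $\mathcal M$ is a set of possible functions $\eta$. It places no restriction on $P$. An **explanation** of $\tilde D$ is a triple $(P',\eta',p')$ that generates $\tilde D$, with $P'$ strictly positive and $\eta'\in\mathcal M$.

**Definition 1.** A pair $(P,\eta)$, with $P>0$ and $\eta\in\mathcal M$, is *identified in $\mathcal M$* if, for every choice of the noise rates, every explanation of $\tilde D$ has $\eta'=\eta$.

Identification gives robustness in the sense of Petety et al. Consider the scheme $A$ that minimizes the expected log loss of $(\tilde X,Y)$ over all triples $(P',\eta',p')$ and returns the Bayes classifier of $\eta'$. The minimizers are exactly the explanations. On an identified pair, therefore,
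$$R_D(A(\tilde D))=R_D(A(D))=\min_f R_D(f)\qquad\text{for all noise rates.}$$

"Almost every $P$" refers to Lebesgue measure on the probability simplex.

## 3 Attribute noise robust schemes

We begin with two counter examples. Proofs and details of the examples are in the Supplementary Material (SM).

**Example 1.** Let $n=2$ and $Y=X_1$, with $\Pr(X_1=1)=0.1$ and $X_2$ independent and uniform. Take $p_1=p_2=0.2$. The noisy $0$-$1$ risk is minimized by the constant classifier $-1$. Its clean risk is $0.1$, while the optimum is $0$. So the $0$-$1$ loss is not Asy-In robust even in two dimensions. This contradicts Theorem 2 of Petety et al. (2019), whose proof examines one numerical marginal.

**Example 2** (after Goldman and Sloan, 1995). Let $Y$ be uniform, and let the products $X_iY$ be independent of each other and of $Y$, with means $(0.8,0.4,0,\dots,0)$. These labels are logistic. Flip only attribute 1, at rate $1/4$. Exchanging the roles of attributes 1 and 2 leaves $\tilde D$ unchanged. Every scheme has excess clean risk at least $0.1$ on one of the two instances.

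Thus no scheme attains the Bayes risk on all logistic distributions. From three attributes on, however, the exceptions have measure zero.

**Theorem 1.** *Let $\mathcal M$ be the logistic model.*

1. *If $n\ge3$, then for every $(\beta,c)$ and almost every $P$, the pair $(P,\eta)$ is identified.*
2. *If $n\le2$, then for almost every $(\beta,c,P,p)$, the distribution $\tilde D$ has an explanation with $(\beta',c')\ne(\beta,c)$.*

**Remark 1.** We show that a second explanation produces a symmetry, in the form of a Kronecker product, of the distribution of the negative class. Gour et al. (2017) proved that a generic complex $2\times\dots\times2$ tensor has no such symmetry when $n\ge5$. For $n=3,4$, generic tensors do have symmetries, and our proof uses the special form of flip noise.

When the labels are deterministic, no hypothesis class is needed.

**Theorem 2.** *Let $n\ge 1$, and let $\mathcal M$ consist of all functions $\eta:\{-1,1\}^n\to\{0,1\}$. For almost every $P$, every pair $(P,\eta)$ with $\eta\in\mathcal M$ is identified.*

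Next, let attribute $i$ take $k_i\ge2$ values and pass independently through an unknown confusion matrix whose diagonal entries exceed $1/2$. Definition 1 applies with these matrices in place of the rates. Let $d_0=\sum_i k_i(k_i-1)$ be the number of noise parameters; for Asy-In noise, take $d_0=n$ instead. An *$i$-line* is a set of $k_i$ points that agree outside coordinate $i$.

**Theorem 3.** *Let $\mathcal M=\{\eta_\theta:\theta\in\Theta\subseteq\mathbb R^d\}$, where $\eta_\theta$ is locally Lipschitz in $\theta$. Let $\eta\in\mathcal M$. Suppose that for each $i$, either $\eta$ does not depend on $x_i$, or $\eta$ is injective on more than $d+d_0$ of the $i$-lines. Then $(P,\eta)$ is identified for almost every $P$.*

**Remark 2.** Take $k$-valued attributes and $\eta(x)=\psi(c+\sum_i\beta_i(x_i))$, where the link $\psi$ is fixed, strictly increasing and locally Lipschitz. If each $\beta_i(\cdot)$ is constant or injective, the condition is $k^{n-1}>1+n(k^2-1)$. This holds for every $k$ once $n\ge6$.

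For Asy-In noise, Theorem 3 allows up to $2^{n-1}-n-1$ parameters. This is optimal up to a factor of about two, because a model with all $2^n$ parameters can explain $\tilde D$ with no noise at all.

## 4 Learning from finite samples

Theorems 1–3 say nothing about sample size, and the scheme $A$ fits all $2^n$ values of $P$. We now avoid fitting $P$.

A logistic distribution is determined by $(\beta,c)$ and the law of $X$ given $Y=-1$, which can be any distribution $P_0$. In a **$(\sigma,r)$-smoothed instance**, this law is replaced by
$$(1-\sigma)P_0(x)+\sigma\,2^{-n}\Big(1+\frac1{2\sqrt{nN}}\sum_{|T|=r}G_T\,x^T\Big),\qquad N=\binom nr, \tag{1}$$
where the $G_T$ are independent uniform signs. This moves $P_0$ by at most $\sigma$ in total variation. By Hoeffding's inequality, the bracket is nonnegative for all $x$ except with probability $2e^{-n}$. In the exceptional case we replace it by $1$.

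Fix an integer $a\ge1$ and a number $\rho_0\in(0,1]$. Call a logistic instance *admissible* if $\|\beta\|_1+|c|\le a\ln n$ and $\rho_i\ge\rho_0$ for all $i$.

**Theorem 4.** *There is $r_0=r_0(a,\rho_0)$ such that the following holds for every fixed $r\ge r_0$, all large $n$, and all $\varepsilon,\delta\in(0,1/2)$. There is an algorithm that draws $m=n^{O(1)}\varepsilon^{-2}\ln(1/\delta)$ noisy examples and either rejects or returns $(\hat\beta,\hat c)$, with these properties.*

1. *On every admissible instance, smoothed or not, the probability that it returns a pair with $\|\hat\beta-\beta\|_1+|\hat c-c|>\varepsilon$ is at most $\delta$.*
2. *Fix any $P_0$, any admissible $(\beta,c,p)$ and any $\sigma\in[n^{-a},1]$. With probability at least $1-3e^{-n}$ over $G$, the smoothed instance is one on which it rejects with probability at most $\delta$.*
3. *It uses $n^{O(\log n)}\operatorname{poly}(m)$ arithmetic operations. If admissibility also includes the condition*
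$$\sum_i\ln(1+n\beta_i^2)\le a\ln n, \tag{2}$$
*then $\operatorname{poly}(m)$ operations suffice.*

*The implied constants depend only on $a,\rho_0,r$. Weights with error at most $\varepsilon$ give a classifier with excess clean risk at most $\varepsilon/2$.*

**Remark 3.** Condition (2) holds when $\|\beta\|_2\|x\|_2\le\sqrt{a\ln n}$, which is the usual Euclidean constraint for attribute vectors scaled to unit length. After increasing $a$, it still holds if any fixed number of weights are changed to values of size $O(\log n)$. In particular it covers Example 2, so the smoothing cannot be dropped. The form of parts 1 and 2 follows testable learning (Rubinfeld and Vasilyan, 2023).

The algorithm rests on an exact identity. Put
$$t_i=\tanh\beta_i,\qquad u_i=t_i/\rho_i,\qquad v_i=t_i\rho_i,\qquad \kappa=e^c\prod_i\cosh\beta_i.$$
Then, for every attribute distribution and every $S\subseteq[n]$,
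$$\mathbb E\big[\mathbf 1_{Y=1}\tilde X^S\big]=\kappa\,\mathbb E\Big[\mathbf 1_{Y=-1}\prod_{i\notin S}(1+u_i\tilde X_i)\prod_{i\in S}(\tilde X_i+v_i)\Big]. \tag{3}$$
This is a corrected estimating equation in the sense of Nakamura (1990). Each weight occurs in it twice, once divided by $\rho_i$ and once multiplied by it. The geometric mean of $u_i$ and $v_i$ is therefore free of the noise rate. The work lies in solving these equations, which are not convex in the unknowns. Under (2), we do so by ridge regression followed by a contracting iteration.

## 5 Looking forward

Our results assume a correctly specified model for the labels, and some such assumption is necessary by Remark 2. The exponents in Theorem 4 are large, and we have not tested the algorithm on data. It would be useful to know whether perturbing only pairs or triples of attributes is enough, and whether polynomial time is possible without (2). Finite sample versions of Theorems 2 and 3 are also open.

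---

# Supplementary material

## A Proofs

Write $D_y(x)=D(x,y)$, so that $D_+=\eta P$. The noise acts on these vectors by an invertible Kronecker product $M=\bigotimes_iM_i$. If an explanation has noise matrix $M'$, put $K=M'^{-1}M=\bigotimes_iK_i$. Then $D'_y=KD_y$ and $P'=KP$. Hence
$$\Delta P=0,\qquad\text{where }\Delta=K\operatorname{diag}(\eta)-\operatorname{diag}(\eta')K. \tag{4}$$
The true noise enters only through $K$. The exceptional sets below therefore do not depend on it.

**Lemma 1.** *Let $\Omega$ be contained in a countable union of smooth manifolds of dimension at most $\ell$. Let $\Delta(\omega)$ be a matrix with $q$ columns that is locally Lipschitz in $\omega$ and has rank greater than $\ell$ on $\Omega$. Then $\bigcup_{\omega\in\Omega}\ker\Delta(\omega)$ is a null set in $\mathbb R^q$.*

*Proof.* Cover $\Omega$ by the sets on which a given minor of order $\ell+1$ is nonzero. On each of them, Cramer's rule expresses $\ell+1$ coordinates of a kernel vector as locally Lipschitz functions of $\omega$ and the other $q-\ell-1$ coordinates. The union is thus covered by countably many Lipschitz images of subsets of $\mathbb R^{q-1}$. ∎

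The lemma applies to semialgebraic sets of dimension $\ell$. The union of kernels is a cone, so it also meets the simplex in a null set.

### A.1 Proof of Theorem 1

**Part 1.** Represent a measure by its moments, using the functions $(1,x_i)$ in coordinate $i$. In this basis $K_i=\operatorname{diag}(1,\gamma_i)$ with $\gamma_i=\rho_i/\rho_i'>0$. Define
$$\Gamma(u,v)=\begin{pmatrix}1&u\\v&1\end{pmatrix}.$$
Multiplying a measure by $1+tx_i$ acts as $\Gamma(t,t)$ in coordinate $i$. Since $e^{\beta\cdot x+c}=\kappa\prod_i(1+t_ix_i)$, the true instance and the explanation give
$$\kappa\bigotimes_i\Gamma(t_i,t_i)\,D_-=D_+=\kappa'\bigotimes_i\Gamma(\gamma_it_i',\,t_i'/\gamma_i)\,D_-.$$
So $D_-$ is an eigenvector of $\bigotimes_iH_i$, where
$$H_i=\Gamma(t_i,t_i)^{-1}\Gamma(u_i',v_i'),\qquad (u_i',v_i')=(\gamma_it_i',\,t_i'/\gamma_i),\qquad u_i'v_i'<1.$$
Each $H_i$ is invertible. If $H_i$ is scalar, then $u_i'=v_i'=t_i$, and so $t_i'=t_i$. If all $H_i$ are scalar, then also $\kappa'=\kappa$, and $(\beta',c')=(\beta,c)$.

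Now fix a set of $j\ge1$ coordinates at which $H_i$ is not scalar, the others being scalar. This leaves $2j$ real parameters $(u_i',v_i')$. The map $P\mapsto D_-$ is linear and invertible, so it is enough to show that the resulting eigenvectors form a null set. Each parameter value has finitely many eigenvalues. By Lemma 1, it suffices to divide the pairs of parameter and eigenvalue into finitely many classes, each satisfying
$$\text{dimension of the parameters}+\text{dimension of the eigenspace}<2^n. \tag{5}$$

Every eigenspace has dimension at most $2^{n-1}$. Indeed, if $H_i$ is not scalar, some nonzero $y\in\mathbb R^2$ is not an eigenvector of it. The subspace $y\otimes\mathbb R^{2^{n-1}}$, with $y$ in coordinate $i$, then contains no eigenvector of the product. This proves (5) when $2j<2^{n-1}$. The remaining cases are $(n,j)=(4,4),(3,2),(3,3)$.

Let $\omega_i$ be the ratio of the two complex eigenvalues of $H_i$. Then
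$$\omega_i+\omega_i^{-1}+2=\frac{(\operatorname{tr}H_i)^2}{\det H_i}=\frac{(2-t_i(u_i'+v_i'))^2}{(1-t_i^2)(1-u_i'v_i')}.$$
This is a nonconstant rational function of $(u_i',v_i')$, so its level sets have dimension at most one.

Up to a common factor, the eigenvalues of the product of the $j$ nonscalar factors are the monomials $\prod_i\omega_i^{\epsilon_i}$, indexed by the vertices $\epsilon\in\{0,1\}^j$. Classify an eigenvalue by the set of vertices that produce it, and let $k$ be the affine dimension of that set. Then $\omega$ satisfies $k$ independent monomial relations. Hence the real vector $(\omega_i+\omega_i^{-1})_i$ lies in a fixed algebraic set of dimension at most $j-k$. The parameters of the class therefore have dimension at most $2j-k$.

If $k=0$, the eigenspace has dimension $2^{n-j}$. In the three remaining cases, the left side of (5) is then at most $9$, $6$ and $7$, respectively. If $k\ge1$, it is at most $7+8<16$ for $(4,4)$ and at most $3+4<8$ for $(3,2)$. For $(3,3)$ it is at most $7$, as follows.

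- If $k=1$, there are two vertices, which gives $5+2$.
- If $k=3$, the general bound on eigenspaces gives $3+4$.
- If $k=2$, there are three or four vertices, and three vertices give $4+3$. Four coplanar vertices form a face or a diagonal rectangle, so they include an edge. Thus some $\omega_i=1$, and $H_i$ is similar to a nontrivial Jordan block. The generalized eigenspace has dimension four and the form $\mathbb R^2\otimes V$. It contains $y\otimes V$, which contains no eigenvector. The eigenspace has dimension at most three, which again gives $4+3$.

This proves (5) in all cases.

**Part 2.** For $n\in\{1,2\}$, the analytic map $(\beta,c,P,p)\mapsto\tilde D$ sends a connected open set of dimension $2^{n+1}$ into a simplex of dimension $2^{n+1}-1$. At almost every point its rank is maximal and all $\beta_i\ne0$. At such a point, the constant rank theorem gives a curve with nonzero tangent along which $\tilde D$ is constant.

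Suppose that $(\beta,c)$ is constant on this curve. Along it, $K_i=(1-\alpha_i)I+\alpha_iF_i$, where $F_i$ flips coordinate $i$ and $\alpha_i=0$ at the starting point. Write $x^{(i)}$ for $x$ with coordinate $i$ flipped. Differentiating (4) gives
$$\sum_i\dot\alpha_i\,\big(\eta(x^{(i)})-\eta(x)\big)P(x^{(i)})=0\qquad\text{for all }x.$$
The difference in term $i$ has the sign of $-\beta_ix_i$. We can choose $x$ to make all terms nonnegative, so every $\dot\alpha_i=0$. Then $p$ and $P'=KP$ also have zero derivative, which contradicts the nonzero tangent. ∎

### A.2 Proof of Theorem 2

Let $f$ and $f'$ be the $\pm1$-valued labelling functions of the instance and of an explanation, and suppose $f\neq f'$. Put $A=\{i:p_i>p_i'\}$ and $B=\{i:p_i<p_i'\}$. Cancelling the common noise gives
$$M_AD_y=M_BD'_y\qquad(y=\pm1), \tag{6}$$
where $M_A$ and $M_B$ flip the coordinates of $A$ and $B$ at rates in $(0,1/2)$.

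Fix the coordinates outside $A\cup B$ so that $f\ne f'$ on the resulting subcube, and work on this subcube. There are finitely many choices of $f,f',A,B$ and the subcube. It suffices to show that each choice confines the restriction of $P$ to a null cone.

The support of the vector in (6) is invariant under changes of $x_A$ and under changes of $x_B$. It is therefore empty or the whole subcube. If it were empty for some $y$, positivity of $P$ and $P'$ would give $f=f'=-y$ on the subcube. So both supports are full, and

$(*)$ $f(\cdot,x_B)$ takes both values for every $x_B$, and $f'(x_A,\cdot)$ takes both values for every $x_A$.

In particular, $A$ and $B$ are nonempty. The matrix in (4) depends on $|A|+|B|$ parameters and has entries
$$\Delta(x',x)=\tfrac12\,M_A(x_A',x_A)\,M_B^{-1}(x_B',x_B)\,\big(f(x)-f'(x')\big).$$

Fix $x_A'$ and consider the corresponding $2^{|B|}$ rows. By $(*)$, for each $y$ and $x_B$ we can select a column $(x_A,x_B)$ with $f=y$. The rows with $f'=-y$ vanish on the columns with $f=-y$. On the selected columns with $f=y$, they are distinct rows of $M_B^{-1}$, up to nonzero column scalings. The $2^{|B|}$ rows are therefore independent. The same argument for the transpose gives
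$$\operatorname{rank}\Delta\ge\max(2^{|A|},2^{|B|}).$$
This exceeds $|A|+|B|$, and Lemma 1 applies, unless $|A|=|B|\in\{1,2\}$.

**Case $|A|=|B|=2$.** Write $K=\bigotimes_i((1-\alpha_i)I+\alpha_iF_i)$ and regard $\Delta$ as a polynomial in $\alpha\in\mathbb R^4$. For $\alpha\in\{0,1\}^4$, the matrix $K$ is a permutation. The rank of $\Delta$ is then the number of disagreements between $f$ and a shift of $f'$.

By $(*)$, the fractions $\varphi,\varphi'$ of points at which $f,f'$ equal $1$ lie in $[1/4,3/4]$. The average number of disagreements over all shifts is
$$16\big(\varphi(1-\varphi')+\varphi'(1-\varphi)\big)\ge6.$$
So some minor of order five is a nonzero polynomial. Off its zero set, the rank exceeds four. Its zero set has dimension at most three, and the rank is at least four at all parameters arising from (6). Lemma 1 applies to both parts.

**Case $|A|=|B|=1$.** By $(*)$, each side of (6) at a point $(1,x_B)$ consists of a single term. Multiplying the equations for $y=1$ and $y=-1$ gives
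$$M_A(1,1)M_A(1,-1)\,P(1,x_B)P(-1,x_B)=M_B(x_B,1)M_B(x_B,-1)\,P'(1,1)P'(1,-1).$$
The right side does not depend on $x_B$. Hence $P(1,1)P(-1,1)=P(1,-1)P(-1,-1)$, which defines a null cone. ∎

### A.3 Proof of Theorem 3

The confusion matrices are invertible by diagonal dominance. Each $K_i$ has column sums one, and it is also symmetric under Asy-In noise. So $K$ ranges over a family of dimension at most $d_0$.

If $K_i=I$ for every attribute on which $\eta$ depends, then $K$ commutes with $\operatorname{diag}(\eta)$. Equation (4) becomes $(\eta-\eta')P'=0$, and $\eta'=\eta$.

Otherwise, $K_i\ne I$ for some attribute $i$ on which $\eta$ depends. This $K_i$ is not a permutation matrix, because $M_i=M_i'K_i$ and both confusion matrices have diagonal entries above $1/2$. Since the columns of $K_i$ sum to one, it follows that some coordinate vector $\mathbf e_b$ is proportional to none of them.

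Write $K=K_i\otimes Q$. Then
$$(I\otimes Q^{-1})\,\Delta\,(K_i^{-1}\otimes I)=(K_i\otimes I)\operatorname{diag}(\eta)(K_i^{-1}\otimes I)-(I\otimes Q^{-1})\operatorname{diag}(\eta')(I\otimes Q).$$
Take the submatrix with columns $x_i=b$ and rows $x_i\ne b$. The second term vanishes there. The first term is block diagonal over the $i$-lines, with blocks $K_i\operatorname{diag}(\eta|_{\rm line})K_i^{-1}$.

If $\eta$ is injective on a line, the eigenvectors of its block are the multiples of the columns of $K_i$. So $\mathbf e_b$ is not an eigenvector, and column $b$ of the block has a nonzero entry off the diagonal. The submatrix thus has more than $d+d_0$ nonzero columns with disjoint supports. Hence $\operatorname{rank}\Delta>d+d_0$, and Lemma 1 applies with parameters $(\theta',K)$. ∎

### A.4 Proof of Theorem 4

Throughout, $n$ is large in terms of $a,\rho_0,r$.

**Step 1: a linear system.** Given $(X,Y)$, the noisy attributes are independent, and
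$$\mathbb E[1+u_i\tilde X_i\mid X,Y]=1+t_iX_i,\qquad \mathbb E[\tilde X_i+v_i\mid X,Y]=\rho_iX_i(1+t_iX_i).$$
The right side of (3) is therefore
$$\rho^S\,\mathbb E\big[\mathbf 1_{Y=-1}e^{\beta\cdot X+c}X^S\big]=\rho^S\,\mathbb E\big[\mathbf 1_{Y=1}X^S\big].$$
This proves (3).

Put $q_\pm(S)=\mathbb E[\mathbf 1_{Y=\pm1}\tilde X^S]$. The product in (3) equals
$$\tilde X^S\prod_i\big(1+u_i\tilde X_i+(v_i-u_i)\mathbf 1_{i\in S}\tilde X_i\big).$$
Index the terms of its expansion by pairs $\alpha=(I,J)$ of disjoint subsets of $[n]$, and put $|\alpha|=|I|+|J|$. Keeping only the rows with $|S|\le r+1$, we get $q_+=\Phi h$, where
$$\Phi_{S,(I,J)}=\mathbf 1_{J\subseteq S}\;q_-\big(S\triangle(I\cup J)\big),\qquad h_{(I,J)}=\kappa\,u^I(v-u)^J.$$

The $2n+1$ coordinates of $h$ with $|\alpha|\le1$ form the vector
$$z=\big(\kappa,\ (\kappa u_i)_i,\ (\kappa(v_i-u_i))_i\big).$$
They determine the other coordinates when $\kappa\ne0$. We write $h(z)$ for this function and $z^*$ for the true value of $z$.

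**Step 2: two norms.** In general we use the following norm and its dual:
$$\|h\|=\sum_\alpha2^{|\alpha|}|h_\alpha|,\qquad\|y\|_*=\max_\alpha2^{-|\alpha|}|y_\alpha|.$$
Under (2) we use instead
$$\|h\|^2=\sum_\alpha n^{|\alpha|}h_\alpha^2,\qquad\|y\|_*^2=\sum_\alpha n^{-|\alpha|}y_\alpha^2.$$
Since $\sum_\alpha n^{-|\alpha|}=(1+2/n)^n<9$, both choices satisfy $\|y\|_*\le3\|y\|_\infty$. By duality, $\|h\|_1\le3\|h\|$.

**Lemma 2.** *There is an integer $b=b(a,\rho_0)$, independent of $r$, with the following property. For $L=n^b$ and all $z,z'$ within $\ell_\infty$ distance $1/L$ of $z^*$,*
$$\|h(z)\|\le L,\qquad\|h(z)-h(z')\|\le L\|z-z'\|_\infty.$$

*Proof.* At $z^*$ we have $\kappa\in[n^{-a},n^a]$, and both $|u_i|$ and $|v_i-u_i|$ are at most $\min(1,|\beta_i|)/\rho_0$. For large $b$, throughout the box, $\kappa$ changes by a factor of at most two, and $u_i$ and $v_i-u_i$ change by at most $1/n$.

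Both norms factor over the coordinates. The first satisfies
$$\|h(z)\|=\kappa\prod_i\big(1+2|u_i|+2|v_i-u_i|\big)\le2n^a\,e^{4+4\|\beta\|_1/\rho_0}.$$
By Bernoulli's inequality, the second satisfies
$$\|h(z)\|^2=\kappa^2\prod_i\big(1+nu_i^2+n(v_i-u_i)^2\big)\le4n^{2a}e^4\prod_i(1+n\beta_i^2)^{4/\rho_0^2}.$$
Both bounds are polynomial in $n$, with exponents depending only on $a$ and $\rho_0$.

Use $\kappa$, $u_i$ and $v_i-u_i$ as variables. Differentiating $h$ in $\kappa$ divides it by $\kappa$. Differentiating in any other variable replaces one tensor factor, of norm at least $1$, by a factor of norm $2$ or $\sqrt n$. These $2n+1$ variables have derivatives $O(n^a/\rho_0)$ with respect to $z$. The chain rule gives the Lipschitz bound after enlarging $b$. ∎

**Step 3: an approximate inverse.** The matrix $\Phi$ has polynomially many rows and $3^n$ columns. The next lemma shows that smoothing nevertheless lets us isolate the coordinates we need. Approximate inverses of this kind are used for the debiased lasso (Javanmard and Montanari, 2014).

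**Lemma 3.** *Let $r\ge3$ and $\Lambda=n^{2a+r}$. In the setting of part 2 of the theorem, the following holds with probability at least $1-3e^{-n}$. For every $\alpha$ with $|\alpha|\le1$, there is a vector $w$ with*
$$\|w\|_1\le\Lambda,\qquad\|w^\top\Phi-\mathbf e_\alpha\|_\infty\le n^{a+2-r/4}.$$

*Proof.* Put $\tau=\sigma/(2\sqrt{nN})$ and $\pi=\Pr(Y=-1)\ge1/(1+n^a)$. Set $G_T=0$ when $|T|\ne r$. Let $\nu$ be the result of applying the attribute noise to $(1-\sigma)P_0+\sigma2^{-n}$, and let $\hat\nu(T)=\mathbb E_\nu[x^T]$. The distribution $\nu$ does not depend on $G$. Outside the exceptional event in (1),
$$q_-(T)=\pi\big(\hat\nu(T)+\tau\rho^TG_T\big).$$

We consider $2n+1$ choices of a set $A$ and a family $\mathcal T$ of $r$-element sets:

- $A=\emptyset$, with all $r$-element sets;
- $A=\{i\}$, with those that contain $i$;
- $A=\{i\}$, with those that avoid $i$.

In each case $|\mathcal T|\ge N/n$. Fix one choice. Inner products below are taken in $\mathbb R^{\mathcal T}$. For $J,C\subseteq[n]$ and $T\in\mathcal T$, define
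$$f_{J,C}(T)=\frac{\mathbf 1_{J\subseteq T\triangle A}}{\rho^T}\,\hat\nu(T\triangle C),\qquad g_{J,C}(T)=\frac{\mathbf 1_{J\subseteq T\triangle A}}{\rho^T}\,\rho^{T\triangle C}G_{T\triangle C}.$$

The vectors $f_{J,C}$ come from the arbitrary distribution $P_0$ and may be much larger than the perturbation. We first show that they all lie near one subspace of small dimension. Define
$$\phi_J(x)=\big(\mathbf 1_{J\subseteq T\triangle A}\,x^T/\rho^T\big)_{T\in\mathcal T},\qquad\Sigma=\sum_J\mathbb E_\nu\big[\phi_J\phi_J^\top\big].$$
Each $T\triangle A$ has at most $2^{r+1}$ subsets, so $\operatorname{tr}\Sigma\le2^{r+1}\rho_0^{-2r}|\mathcal T|$.

Let $s=\lceil\sqrt N\rceil$, and let $\Pi$ be the orthogonal projection onto the complement of the top $s$ eigenvectors of $\Sigma$. We have $f_{J,C}=\mathbb E_\nu[x^C\phi_J(x)]$. So every unit vector $y$ in the range of $\Pi$ satisfies
$$\langle y,f_{J,C}\rangle^2\le\mathbb E_\nu\langle y,\phi_J\rangle^2\le y^\top\Sigma y\le\operatorname{tr}\Sigma/s.$$
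Thus $\|\Pi f_{J,C}\|_2=O(\sqrt{|\mathcal T|/s})$ for all $J$ and $C$. The projection $\Pi$ does not depend on $G$.

Now define
$$w(T\triangle A)=\frac{(\Pi G)_T}{\pi\tau|\mathcal T|\rho^T}\qquad(T\in\mathcal T),$$
with $w=0$ on the other rows. By Cauchy–Schwarz, $\|w\|_1\le\rho_0^{-r}/(\pi\tau)\le\Lambda/2$. For a column $(I,J)$, put $C=A\triangle(I\cup J)$. Then
$$(w^\top\Phi)_{(I,J)}=\frac{\langle G,\Pi f_{J,C}\rangle}{\tau|\mathcal T|}-\frac{\langle G-\Pi G,\,g_{J,C}\rangle}{|\mathcal T|}+\frac{\langle G,g_{J,C}\rangle}{|\mathcal T|}. \tag{7}$$

By Hoeffding's inequality, a sum of independent uniform signs with a fixed coefficient vector $y$ has absolute value at most $3\sqrt n\|y\|_2$, except with probability $2e^{-9n/2}$. We apply this to the three terms of (7).

- Since $\tau\sqrt{|\mathcal T|}\ge\sigma/(2n)$, the first term is $O(n^{3/2}/(\sigma\sqrt s))$.
- Applying the bound to each of the $s$ removed eigenvectors gives $\|G-\Pi G\|_2\le3\sqrt{ns}$. The entries of $g_{J,C}$ are at most $\rho_0^{-r}$ in absolute value. By Cauchy–Schwarz, the second term is $O(n\sqrt{s/N})$.
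- If $C\ne\emptyset$, the distinct pairs $\{T,T\triangle C\}$ are disjoint. Their nonzero products $G_TG_{T\triangle C}$ are therefore independent uniform signs. At most $|\mathcal T|$ pairs occur in $\langle G,g_{J,C}\rangle$, each with a fixed coefficient of size at most $2\rho_0^{-r}$. The third term is $O(n/\sqrt N)$.

Over all choices and columns, we have used at most $(2n+1)(2\cdot3^n+s)$ such bounds. They hold together with probability at least $1-e^{-n}$. Each error above is $O(n^{a+3/2-r/4})$.

It remains to evaluate the third term when $C=\emptyset$, that is, when $I\cup J=A$. It is then the fraction of $T\in\mathcal T$ with $J\subseteq T\triangle A$. In the three kinds of choice, $w^\top\Phi$ therefore approximates, respectively,
$$\mathbf e_{(\emptyset,\emptyset)},\qquad\mathbf e_{(\{i\},\emptyset)},\qquad\mathbf e_{(\{i\},\emptyset)}+\mathbf e_{(\emptyset,\{i\})}.$$
Subtracting the second vector from the third completes the proof. ∎

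**Step 4: the algorithm.** Put $\mu=1/(14L^2)$ and $r_0=4(a+2b+3)$. For $r\ge r_0$, the error in Lemma 3 is at most $\mu$. Let $\zeta=\varepsilon n^{-C_0}$ for a large constant $C_0$, and take $m=\lceil2\zeta^{-2}\ln(2^{n+2}/\delta)\rceil$. Let $\hat q_\pm$ and $\hat\Phi$ be the empirical versions of $q_\pm$ and $\Phi$. They are never stored in full.

1. For each $\alpha$ with $|\alpha|\le1$, search as described below for a vector $w_\alpha$ with
$$\|w_\alpha\|_2\le7\Lambda,\qquad\|w_\alpha^\top\hat\Phi-\mathbf e_\alpha\|_*\le7\mu. \tag{8}$$
Reject if any search fails. Otherwise let $W$ be the matrix with rows $w_\alpha^\top$.
2. Start from $z^{(0)}=W\hat q_+$, and perform $\lceil\log_2(1/\zeta)\rceil$ updates
$$z^{(k+1)}=z^{(k)}+W\big(\hat q_+-\hat\Phi\,h(z^{(k)})\big).$$
3. Read $\hat\kappa,\hat u,\hat v$ from the last iterate, and return
$$\hat\beta_i=\operatorname{artanh}\Big(\operatorname{sign}(\hat u_i)\sqrt{|\hat u_i\hat v_i|}\Big),\qquad\hat c=\ln\hat\kappa-\sum_i\ln\cosh\hat\beta_i.$$

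The algorithm also rejects if any expression is undefined. Each entry of $\hat\Phi h(z)$ is the empirical version of the right side of (3), so an update takes polynomial time.

For the first norm, the search is a linear program. Its constraints are $\|w\|_1\le\Lambda$ and the second inequality of (8). The entries of $\hat\Phi$ lie in $[-1,1]$, so the constraint for a column $\alpha'$ holds automatically once $2^{|\alpha'|}\ge(\Lambda+1)/\mu$. Only $n^{O(\log n)}$ constraints remain.

For the second norm, the search minimizes
$$\|w^\top\hat\Phi-\mathbf e_\alpha\|_*^2+(\mu/\Lambda)^2\|w\|_2^2$$
and then checks (8). This is a ridge regression in polynomially many unknowns. Its Gram matrix is
$$\sum_{\alpha'}n^{-|\alpha'|}\hat\Phi_{S,\alpha'}\hat\Phi_{S',\alpha'}=\frac1{m^2}\sum_{x,x'}x^S(x')^{S'}\prod_i\Big(1+\frac{x_ix_i'}{n}\big(1+\mathbf 1_{i\in S\cap S'}\big)\Big),$$
where $x$ and $x'$ range over the negative examples. It can be computed in polynomial time. This proves part 3.

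**Step 5: correctness.** By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$|\hat q_\pm(S)-q_\pm(S)|\le\zeta\qquad\text{for all }S\subseteq[n].$$
Assume this event, and take $C_0$ large enough that $\zeta\le\mu/\Lambda$.

Suppose first that the conclusion of Lemma 3 holds. Its vectors satisfy $\|w^\top\hat\Phi-\mathbf e_\alpha\|_\infty\le2\mu$. So the linear program is feasible, and the ridge objective has minimum at most $37\mu^2$. In both cases the search succeeds.

It remains to show that, on any admissible instance, (8) implies a well-defined and accurate output. Let $E$ be the matrix with rows $w_\alpha^\top\hat\Phi-\mathbf e_\alpha$, and put $\xi=W(\hat q_+-\hat\Phi h(z^*))$. Since $q_+=\Phi h(z^*)$,
$$\|\xi\|_\infty\le(1+3L)\,\zeta\,\max_\alpha\|w_\alpha\|_1\le n^{O(1)}\zeta.$$
The exponents here and below do not depend on $C_0$. We may therefore assume $\|\xi\|_\infty\le1/(2L)$.

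We have $W\hat\Phi h(z)=z+Eh(z)$. Hence
$$z^{(0)}-z^*=\xi+Eh(z^*),\qquad z^{(k+1)}-z^*=\xi+E\big(h(z^*)-h(z^{(k)})\big).$$
By (8) and Lemma 2, $\|z^{(0)}-z^*\|_\infty\le1/L$. By induction, every iterate stays in the box of Lemma 2, and
$$\|z^{(k+1)}-z^*\|_\infty\le\|\xi\|_\infty+\tfrac12\|z^{(k)}-z^*\|_\infty.$$
The last iterate has error at most $\zeta+2\|\xi\|_\infty$. Since $\kappa\ge n^{-a}$, the estimates $\hat\kappa,\hat u_i,\hat v_i$ have error at most $\gamma=n^{O(1)}\zeta$.

Let $\hat t_i=\operatorname{sign}(\hat u_i)\sqrt{|\hat u_i\hat v_i|}$. If $|t_i|\le2\gamma/\rho_0$, both $t_i$ and $\hat t_i$ are $O(\gamma)$. Otherwise, $\hat u_i/u_i$ and $\hat v_i/v_i$ are within $\gamma/(\rho_0|t_i|)<1/2$ of $1$. So is their geometric mean $\hat t_i/t_i$. In both cases $|\hat t_i-t_i|=O(\gamma)$.

Finally, $1-|t_i|\ge n^{-2a}$ and $\kappa\ge n^{-a}$. For large $C_0$, the output is therefore well defined, and
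$$\|\hat\beta-\beta\|_1+|\hat c-c|\le n^{O(1)}\zeta\le\varepsilon.$$
This proves parts 1 and 2.

The returned classifier can differ from the Bayes classifier only where $|\beta\cdot x+c|\le\varepsilon$. At such points $|2\eta(x)-1|\le\varepsilon/2$, which bounds the excess risk. ∎

## B Details of counter examples

### B.1 Counter example 1

The noisy attribute $\tilde X_2$ is independent of $(\tilde X_1,Y)$. The joint probabilities of $(\tilde X_1,Y)$ are as follows.

| | $Y=1$ | $Y=-1$ |
|---|---|---|
| $\tilde X_1=1$ | $0.08$ | $0.18$ |
| $\tilde X_1=-1$ | $0.02$ | $0.72$ |

The noisy Bayes classifier is the constant $-1$, which is realized by $\operatorname{sign}(x_2-2)$ and has clean risk $0.1$. The classifier $\operatorname{sign}(2x_1+x_2)$ has clean risk $0$. Both have the form $\operatorname{sign}(\beta_1x_1+x_2+c)$ used by Petety et al. The comparisons in the table are strict, so the failure persists on an open set of marginals.

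### B.2 Counter example 2

The first instance is logistic with $\beta=(\ln9,\ln(7/3),0,\dots,0)$ and $c=0$. After the noise, both instances have $\mathbb E[\tilde X_1Y]=\mathbb E[\tilde X_2Y]=0.4$, and the products $\tilde X_iY$ remain independent of each other and of $Y$. The noisy distributions are therefore equal.

The clean marginals are also equal. On the event $X_1\ne X_2$, one Bayes classifier predicts $X_1$ and the other predicts $X_2$. In the first instance,
$$\Pr(Y=X_1\ne X_2)=0.27,\qquad\Pr(Y=X_2\ne X_1)=0.07.$$
In the second instance these numbers are exchanged. At every point of this event, a classifier disagrees with one of the two Bayes classifiers, and the cost of disagreeing is the same in both instances. Its two excess risks thus sum to at least $0.2$.
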